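# WHEN IS A MAP WAVELET DENOISER AN $L_1$-LOSS BAYES RULE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum a posteriori (MAP) wavelet denoiser built on the Bessel K form (BKF) prior was introduced as an $L_1$-loss Bayes estimator, although the $L_1$ Bayes rule is the posterior median. In this paper, we ask for which priors the two estimators coincide under Gaussian noise. We first prove that, among densities that are positive and continuous on an open interval and zero elsewhere, only the Gaussian has this property. The same holds for a class of even convex losses containing the Huber loss and every $L_q$ loss, $q\ge1$. We then treat positive continuous joint priors whose MAP estimator is an $L_1$ Bayes rule in every orthonormal basis. We also prove a sharp stability theorem for positive continuous scalar priors: if the median is always within $\Omega$ of the maximum log-posterior, then every posterior is within $C\sqrt\Omega$ of a Gaussian in total variation. Finally, we construct non-Gaussian priors with disconnected support whose MAP estimator is exactly a posterior median.

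## 1. INTRODUCTION

Since the work of Donoho and Johnstone [1], many wavelet denoisers have been obtained by placing a prior on the coefficients and summarizing the posterior. Two common summaries are the median [2] and the mode [3]. Boubchir and Fadili [4] proposed a closed-form MAP denoiser for the BKF prior and presented it as the Bayes rule for the $L_1$ loss. This identification would be valuable, because a mode requires only an optimization while a median requires an integration. It is therefore natural to ask for which priors it is correct.

Several Bayesian justifications of MAP estimation are known. Burger and Lucka [5] and Pereyra [6] showed that, in log-concave models, it is a Bayes rule for a Bregman loss that depends on the prior. Gribonval [7] showed that a posterior mean is the MAP estimator of another prior, and Okudo and Yano [8] studied pairs of priors for which the two estimators match asymptotically. These results adapt the loss to the prior or change the prior.

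The closest results with a fixed loss and a single prior assume a linear estimator. Letac, Mattner and Piccioni [9] proved that a natural exponential family whose median equals its natural parameter is normal. Barnes, Dytso, Liu and Poor [10] proved that a linear posterior median forces a Gaussian prior, as does symmetry of the posteriors. They also showed that linearity no longer forces a Gaussian prior for the $L_q$ loss with $q>2$. Barnes and Dytso [11] obtained a stability theorem for bounded densities, under a Gaussian-weighted condition on the distance from the median to a linear function. Linearity leads to a convolution equation for the prior. In our problem neither estimator is prescribed, and the equation is nonlinear.

Our first contribution is to solve this equation, at a single noise level, for continuous positive densities on an interval and a class of losses that includes every $L_q$, $q\ge 1$ (Theorem 1). A result for dependent coefficients follows (Theorem 2). Our second contribution is an $L_1$ stability theorem for positive continuous densities, with the optimal exponent and no decay assumption (Theorem 3). We also show that the support condition in Theorem 1 cannot be removed (Proposition 2). The proofs borrow the penalized minimization of Ekeland [12], Stein's equation [13], and the blow-up method of elliptic regularity theory.

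The scalar case $q=2$ amounts to asking when the Laplace transform of $e^{-V}$ is proportional to the exponential of the Legendre transform of $V$. We recall that question from MathOverflow, where we believe it was attributed to Kontsevich, and we claim no priority for this special case.

## 2. TERM-BY-TERM BAYESIAN ESTIMATION

In an orthonormal wavelet basis, a noisy detail coefficient is $d=x+\sigma Z$. Here $x$ has prior density $f$, $Z$ is an independent standard normal variable, and $\sigma>0$ is fixed. The posterior density is proportional to

$$h_y(x)=e^{xy-V(x)},\qquad y=\frac d{\sigma^2},\qquad V(x)=\frac{x^2}{2\sigma^2}-\log f(x).\tag{1}$$

A posterior mode, or MAP estimate, is a global maximizer of $h_y$.

**Definition 1** *A loss $\rho(t)=\int_0^t\psi$ is regular if $\psi$ is odd and nondecreasing and, for some constant $\Lambda$, $0<\psi(2t)\le\Lambda\psi(t)$ for all $t>0$.*

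The Huber loss and the losses $|t|^q$, $q\ge1$, are regular. With $\gamma=\log_2\Lambda$, we have

$$\psi(t)\le\psi(st)\le\Lambda s^\gamma\psi(t)\qquad(s\ge1,\ t>0).\tag{2}$$

**Lemma 1** *Let $f$ be positive on an open interval $I$ and zero elsewhere, and let $\rho$ be regular. The posterior expected loss has a unique minimizer $b(y)$, and $b$ is an increasing homeomorphism from $\mathbb R$ onto $I$.*

*Proof.* The expected loss is convex and coercive. Its minimizers are the zeros in $m$ of

$$F(m,y)=\int\psi(x-m)h_y(x)\,dx.\tag{3}$$

These zeros lie in $I$. There cannot be two zeros $m_1<m_2$, because $\psi(x-m_1)-\psi(x-m_2)$ is nonnegative, and positive on $(m_1,m_2)$. For $m\in I$, the function

$$y\mapsto e^{-my}F(m,y)=\int\psi(t)e^{ty-V(m+t)}dt$$

increases continuously and strictly from $-\infty$ to $+\infty$. Hence $b$ is an increasing bijection onto $I$, and so it is continuous. ∎

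## 3. BALANCED CONVEX FUNCTIONS

Let $V$ be finite and convex on an open interval $I$, and equal to $+\infty$ elsewhere. A *pair* is a couple $P=(m,y)$, where $m\in I$ and $y$ is a subgradient of $V$ at $m$. We put

$$D_P(t)=V(m+t)-V(m)-yt\ge0.$$

**Definition 2** *The function $V$ is balanced for $\psi$ if every $m\in I$ belongs to a pair $P$ such that $e^{-D_P}$ is integrable and*

$$\int\psi(t)e^{-D_P(t)}dt=0.\tag{4}$$

**Proposition 1** *If $V$ is balanced for a regular loss, then $I=\mathbb R$ and $V$ is a quadratic polynomial.*

We do not assume that $h_y$ is integrable for every $y$. This generality is needed in Section 5. In the proof, the constants in $C$ and $\asymp$ depend only on $\Lambda$, and integrands containing $e^{-D}$ are zero where $D=\infty$.

### 3.1. Widths

For a pair with $e^{-D}$ integrable, let $r_\pm=\sup\{t>0:D(\pm t)\le1\}\in(0,\infty)$. Convexity gives

$$e^{-1}\mathbf 1_{\{t<r_\pm\}}\le e^{-D(\pm t)}\le e^{1-t/r_\pm}\qquad(t\ge0).\tag{5}$$

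If $P'=(m',y')$ and $m<m'$, the supporting line at $P'$ lies below the one at $P$ to the left of $m$. Therefore

$$r_-(P')\le m'-m+r_-(P),\tag{6}$$

and the mirror inequality holds for $r_+$. By (2) and (5),

$$\int_0^\infty t^j\psi(t)e^{-D(\pm t)}dt\asymp r_\pm^{\,j+1}\psi(r_\pm)\qquad(j=0,1).$$

Since $\psi$ is nondecreasing, (4) implies $r_+\asymp r_-$.

From now on, $V$ is balanced. Then **$V$ tends to $+\infty$ at every finite endpoint of $I$**. Suppose otherwise, say $\inf I=0$ and $V(0+)<\infty$. The inequalities

$$V(m)-V(0+)\le ym\le V(2m)-V(m)$$

give $ym\to0$ as $m\to0$. Thus $D_P(Am)\to0$ for every fixed $A>0$, so $r_+/m\to\infty$. This is impossible, because $r_+\asymp r_-\le m$.

It follows that $e^{-D}$ is absolutely continuous on the whole line.

### 3.2. The local scale

The set $\Theta$ of those $y$ for which $h_y$ is integrable is an open interval. On it, $h_y$ has locally uniform exponential tails. Hence the function $F$ of (3) is $C^1$ on $I\times\Theta$, with

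$$\partial_mF=-\int h_y(m+t)\,d\psi(t)<0.$$

At a zero of $F$ we have $\partial_yF=\int t\psi(t)h_y(m+t)\,dt>0$. As in Lemma 1, $F(m,\cdot)$ has at most one zero. By (4) it has one, which is a subgradient of $V$ at $m$. The implicit function theorem now shows that $V$ is $C^2$, with

$$V''(m)=\frac{\int e^{-D}\,d\psi}{\int t\psi(t)e^{-D}\,dt}>0.\tag{7}$$

The numerator is comparable to $\psi(r_+)$, and the denominator to $r_+^2\psi(r_+)$. The continuous function $\ell=(V'')^{-1/2}$ therefore satisfies

$$\ell(m)\asymp r_+\asymp r_-,\qquad \ell(m)\le C\operatorname{dist}(m,\partial I).\tag{8}$$

Integrating the numerator of (7) by parts gives

$$\int\psi(t)\,\bigl(D'(t)-V''(m)t\bigr)e^{-D}dt=0.\tag{9}$$

If $\ell$ has a global maximum or minimum at $m$, the integrand of (9) has constant sign, so it vanishes. Then $V$ is quadratic on $I$, and $I=\mathbb R$ by Section 3.1. It remains to exclude the case where $\ell$ has no global extremum.

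### 3.3. Tangents of small slope

The next lemma extends this maximum principle to nearly horizontal tangents.

**Lemma 2** *Let $m_n\in I$, $\varepsilon_n\downarrow0$, $L_n\to\infty$ and $T_n=\varepsilon_n^{-1/4}$. Put $\lambda_n(t)=\ell(m_n+\ell(m_n)t)/\ell(m_n)$, and let $J_n$ be the part of $[-T_n,T_n]$ where $\lambda_n$ is defined. Neither of the following can hold for all $n$:*

- *(a) $\lambda_n(t)\ge1+\varepsilon_nt-2\varepsilon_n(t-L_n)_+$ on $J_n$;*
- *(b) $\lambda_n(t)\le1+\varepsilon_nt$ on $J_n$.*

*Proof.* We omit the index $n$. Replace $D(t)$ by $D(\ell(m)t)$, and $\psi(t)$ by $\psi(\ell(m)t)/\psi(\ell(m))$. Then $D''=\lambda^{-2}$, $\psi(1)=1$, and (2) still holds. By (5) and (8), there is $\tau\in(0,1)$, independent of $n$, such that

$$D\le1\text{ on }[-2\tau,2\tau],\qquad e^{-D(t)}\le e^{1-\tau|t|}.\tag{10}$$

Define

$$\omega(t)=\psi(\max(|t|,1)),\qquad G(t)=\int_0^\infty\psi(|t|+u)\,e^{-|t|u-u^2/2}du.$$

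By (2), $0<G\le C\omega\le C'(1+|t|)^\gamma$, and $G\ge1/C$ on $[-1,1]$. Moreover, $G$ solves Stein's equation $tG-G'=\psi$. We insert this in (4) and integrate by parts. Together with (9), this gives

$$\int\chi(t)\,(D'(t)-t)\,e^{-D}dt=0\qquad\text{for }\chi=\psi\text{ and }\chi=G.\tag{11}$$

We claim that on $J$

$$\frac{D'(t)-t}{\varepsilon}=w(t)+E(t)-t^2,\tag{12}$$

where $w$ is monotone, $w(0)=0$, $|E|\le C(1+|t|)^3$, and $E\to0$ pointwise.

In case (b), $D''\ge(1+\varepsilon t)^{-2}\ge1-2\varepsilon t$. We take $E=0$, and $w$ is nondecreasing.

In case (a), the number $z=\varepsilon t-2\varepsilon(t-L)_+$ satisfies $|z|\le\varepsilon|t|\le\varepsilon^{3/4}$. For large $n$, we get $D''\le(1+z)^{-2}\le1-2z+4\varepsilon^2t^2$. We take $E=2(t-L)_+^2+\frac43\varepsilon t^3$, and $w$ is nonincreasing.

The region $|t|>T$ contributes $o(\varepsilon)$ to $\int\omega\,|D'-t|\,e^{-D}$. This follows from (10), the bound $\int_k^{k+1}|D'|e^{-D}\le e^{-D(k)}$ for $k\ge0$, and its mirror image. Thus (11) and (12) yield

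$$\int_J\chi\,w\,e^{-D}=\int\chi\,t^2e^{-D}+o(1)\qquad(\chi=\psi,\ G).\tag{13}$$

The product $\psi w$ has constant sign, and $\omega\le C|\psi|$ for $|t|\ge\tau$. On each side of the origin, the values of $|w|$ on $|t|\le\tau$ are at most its values on $\tau\le|t|\le2\tau$. With (10), this proves

$$\int_J\omega\,|w|\,e^{-D}\le C\left|\int_J\psi\,w\,e^{-D}\right|.\tag{14}$$

The right side is bounded, by (13). Hence $\int|D'-t|e^{-D}=O(\varepsilon)$, and for every $t$,

$$e^{t^2/2-D(t)}-1=-\int_0^t(D'(s)-s)\,e^{s^2/2-D(s)}ds\longrightarrow0.$$

Since $\psi$ is odd, dominated convergence gives

$$\int\psi\,t^2e^{-D}=\int\psi\,t^2\bigl(e^{-D}-e^{-t^2/2}\bigr)\longrightarrow0.$$

By (13) with $\chi=\psi$, both sides of (14) now tend to zero. Then (13) with $\chi=G$ gives $\int G\,t^2e^{-D}\to0$. This contradicts (10) and the lower bound on $G$. ∎

### 3.4. Proof of Proposition 1

Assume that $\ell$ has no global extremum. Up to translation and reflection, there are three possible intervals.

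*A bounded interval.* By (8), $\ell$ tends to zero at both ends. It therefore has a maximum, a contradiction.

*The whole line.* Let $m_\varepsilon$ minimize $\ell(x)+\varepsilon|x|$. As $\varepsilon\to0$, we have $\ell(m_\varepsilon)\le\ell(0)$ and $\ell(m_\varepsilon)\to\inf\ell$. The infimum is not attained, so $|m_\varepsilon|\to\infty$. After taking a subsequence and reflecting, we may assume $m_\varepsilon<0$. Minimality is then inequality (a) of Lemma 2, with $L=|m_\varepsilon|/\ell(m_\varepsilon)\to\infty$. This is a contradiction.

*The half-line $(0,\infty)$.* Here $\ell(0+)=0$. We distinguish three behaviors of $\ell(x)/x$ at infinity.

- **The lower limit is positive.** Then $V'$ is bounded above, and $V'(0+)=-\infty$ by Section 3.1. So $V'(x)-x$ has a maximum at some $m$. At this point, $D(t)\le t^2/2\le D(-t)$ for all $t>0$, and $D(-t)=\infty$ for $t\ge m$. This contradicts (4).

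- **The limit is zero.** For small $\varepsilon$, the function $\ell(x)-\varepsilon x$ attains a positive maximum. At the maximizer, inequality (b) holds, which contradicts Lemma 2.

- **The lower limit is zero and the upper limit exceeds some $\kappa>0$.** For $\varepsilon<\kappa$, choose $x_0<x_1$ with $\ell(x_0)<\varepsilon x_0$ and $\ell(x_1)\ge\kappa x_1$. On $(0,x_1]$, the function $\ell(x)-\varepsilon x$ has a negative minimum at some $m<x_1$. By (6) and (8), $\kappa x_1\le C(x_1-m+\varepsilon x_1)$. Since $\varepsilon^{-1/4}\ell(m)<\varepsilon^{3/4}m$, the interval with center $m$ and radius $\varepsilon^{-1/4}\ell(m)$ lies in $(0,x_1]$ for small $\varepsilon$. So inequality (a) holds with $L=\varepsilon^{-1/4}$, again a contradiction. ∎

## 4. MAP ESTIMATORS AND BAYES RULES

### 4.1. Term-by-term priors

**Theorem 1** *Fix $\sigma>0$ and a regular loss. Let the prior density be continuous from an open interval $I$ to $(0,\infty]$, and zero outside $I$. Then a posterior mode minimizes the posterior expected loss for almost every $d$ if and only if the prior is Gaussian.*

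*Proof.* A Gaussian prior has Gaussian posteriors, and the claim follows by symmetry.

Conversely, suppose that for almost every $y$,

$$y\,b(y)-V(b(y))\ge yx-V(x)\qquad\text{for all }x\in I.$$

By Lemma 1 and continuity, this holds for every $y$, and $b(y)$ runs through all of $I$. If $V$ took the value $-\infty$, it would do so throughout $I$, which is impossible for a density. So $V$ is finite and has a supporting line at every point of $I$. It is therefore convex.

The equation $F(b(y),y)=0$ says that $V$ is balanced. By Proposition 1, $I=\mathbb R$ and $\log f$ is quadratic. ∎

### 4.2. Joint priors

Now let $x\in\mathbb R^N$ collect all the coefficients, with arbitrary dependence, and let the noise be $\mathcal N(0,\sigma^2I_N)$. An estimate $m$ minimizes the posterior $L_1$ loss in every orthonormal basis exactly when $\langle u,m\rangle$ is a posterior median of $\langle u,x\rangle$ for every filter $u$.

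**Theorem 2** *Let $f:\mathbb R^N\to(0,\infty)$ be a continuous prior density. For almost every $d$, suppose that some posterior mode minimizes the posterior $L_1$ loss in every orthonormal basis. Then $f$ is Gaussian. Conversely, every nondegenerate Gaussian prior has this property.*

*Proof.* The converse follows by symmetry, and the case $N=1$ is in Theorem 1. Let $N\ge2$, and define $y$ and $V$ as in (1).

Let $M(y)$ be the vector of coordinatewise posterior medians. These medians are unique, so $M$ is continuous. By continuity, for every $y$ the point $M(y)$ is a mode, and each hyperplane through it halves the posterior.

The convex function $W(y)=\sup_x\{\langle x,y\rangle-V(x)\}$ is finite and has the continuous subgradient $M(y)$. Hence $\nabla W=M$. For any $m$,

$$W(y)-\langle m,y\rangle\ge|y|-\max_{|x-m|\le1}V(x).$$

The left side therefore has a minimizer $y$, and there $M(y)=m$. So $V$ has a supporting hyperplane at every point and is convex.

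For this $m$ and $y$, let $D(z)=V(m+z)-V(m)-\langle y,z\rangle$ and

$$A(\theta)=\int_0^\infty r^{N-1}e^{-D(r\theta)}dr\qquad(|\theta|=1).$$

An integrable log-concave function decays exponentially, so $A$ is finite and continuous. The halving property says that the odd part of $A$ integrates to zero over every hemisphere. By Funk's theorem, a continuous odd function with this property vanishes [14, Section 3.4]. Thus $A(\theta)=A(-\theta)$.

This is equation (4), with $\psi(t)=\operatorname{sgn}(t)|t|^{N-1}$, for the restriction of $V$ to the line through $m$ with direction $\theta$. By Proposition 1, $V$ is quadratic on every line. Interpolation in each coordinate shows that $V$ is a polynomial, and its restrictions to lines show that its degree is two. ∎

## 5. STABILITY UNDER THE $L_1$ LOSS

We return to a single coefficient. Let $\Pi_d$ be the posterior law and $f(\cdot\mid d)$ its density. Taking suprema over all $d$ and all posterior modes $m$, define

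$$\Delta=\sup\left|\Pi_d\bigl((-\infty,m]\bigr)-\tfrac12\right|,\qquad\Gamma=\sup\ \inf_{s>0}\ \bigl\|\Pi_d-\mathcal N(m,s^2)\bigr\|_{TV}.$$

Thus $\Delta$ measures how far the mode is from being a median. How far the median is from being a mode is measured by

$$\Omega=\sup_d\ \log\frac{\sup_xf(x\mid d)}{f(\operatorname{med}\Pi_d\mid d)}.$$

**Theorem 3** *There is an absolute constant $C$ such that the following holds for every $\sigma>0$ and every continuous prior density $f:\mathbb R\to(0,\infty)$.*

- *If the posteriors are log-concave, then $\Delta\le\Gamma\le C\Delta$.*
- *In all cases, each posterior is within total variation distance $C\sqrt\Omega$ of a Gaussian law.*

The exponent $1/2$ is optimal, as shown in Section 6.3.

### 5.1. Log-concave posteriors

The inequality $\Delta\le\Gamma$ is immediate. If the other one fails, there are convex functions $V_n$ with $\Gamma_n>n\Delta_n$. In particular, $\Delta_n\to0$.

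For a pair $P=(m,y)$, let $s=s(P)=(2\pi)^{-1/2}\int e^{-D_P}$. When $\Delta\le1/4$, (5) gives $r_+\asymp r_-\asymp s$. Let $g$ be the right derivative of $V$, and put

$$\Phi=\sup_P\ \sup_{|t|\le2}\ \bigl|s\,(g(m+st)-y)-t\bigr|.\tag{15}$$

To *standardize at $P$* means to replace $V$ by $t\mapsto D_P(st)$. This applies one affine map to all the posteriors, so it preserves $\Delta$, $\Gamma$ and $\Phi$. It sends $P$ to $(0,0)$, with $s=1$.

**Step 1: $\Phi_n\to0$.** Standardize each $V_n$ at an arbitrary pair. The functions $e^{-V_n}$ are monotone on each half-line. By Helly's theorem and (5), a subsequence of $V_n$ converges pointwise to a convex function $V\ge0$ that is finite near the origin. Let $I$ be the interior of $\{V<\infty\}$.

For $m\in I$, choose subgradients $y_n$ of $V_n$ at $m$, taking $y_n=0$ if $m=0$. Along a further subsequence, they converge to a subgradient of $V$ at $m$. By (6) or its mirror image, one of the two widths at $(m,y_n)$ stays bounded, and hence both do. By (5) and dominated convergence, the limit pair satisfies (4) with $\psi=\operatorname{sgn}$.

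Proposition 1 and the normalization give $V(t)=t^2/2$. By convexity, $g_n(t)\to t$ locally uniformly. Since the pairs were arbitrary, $\Phi_n\to0$. Also $\Phi_n>0$, since otherwise $V_n$ would be quadratic and $\Gamma_n=0$.

**Step 2: $\Gamma_n\le C\Phi_n$.** Take two pairs with $|m'-m|\le s$, and let $h=\min(s,s')$. We estimate $g(m'+h)-g(m')$ by applying (15) at each pair. This gives

$$h\,|s^{-2}-s'^{-2}|\le2\Phi\,(s^{-1}+s'^{-1}),\qquad\text{that is,}\qquad\frac{\min(s,s')}{\max(s,s')}\ge1-2\Phi.$$

Standardize at any pair and put $T=\Phi^{-1/4}$. Iterating the last inequality in steps of length at most $1/2$ gives $|s(P')-1|\le C\Phi(1+|m'|)$ for $|m'|\le T$. Summing the increments of $g$ over these steps, with (15), we obtain

$$|g(t)-t|\le C\Phi(1+t^2)\qquad(|t|\le T).\tag{16}$$

Hence $|V(t)-t^2/2|\le C\Phi(1+|t|^3)\le1$ on this range. By (5), the tails beyond $T$ have mass $o(\Phi)$. So $\int|e^{-V}-e^{-t^2/2}|\le C\Phi$. Both functions have integral $\sqrt{2\pi}$, which proves the claim. Consequently $\Delta_n=o(\Phi_n)$.

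**Step 3: linearization.** Let $v_n(t)=(g_n(t)-t)/\Phi_n$ for $|t|\le T_n$, and $v_n=0$ elsewhere. We standardize at a pair for which

$$\sup_{|t|\le2}|v_n(t)|\ge\tfrac12.\tag{17}$$

Consider a pair $(m,\,m+\Phi_n\eta)$ with $m$ and $\eta$ bounded. For $|t|\le T_n/2$,

$$D(t)=\frac{t^2}2+\Phi_n\int_0^t\bigl(v_n(m+z)-\eta\bigr)dz.$$

We expand the exponential using (16), and bound the tails by (5). Uniformly for bounded $m$ and $\eta$, this gives

$$\int\operatorname{sgn}(t)e^{-D}dt=-2\Phi_n\bigl((k*v_n)(m)-\eta\bigr)+o(\Phi_n),\qquad k(z)=\frac12\int_{|z|}^\infty e^{-t^2/2}dt.$$

Here $k$ is an even probability density. The left side is $O(\Delta_n)=o(\Phi_n)$. Taking $\eta=v_n(m)$ shows that $v_n-k*v_n\to0$ locally uniformly. Taking the pair $(0,0)$ shows that $(k*v_n)(0)\to0$.

By (16), the functions $k*v_n$ are locally bounded and locally Lipschitz, uniformly in $n$. A subsequence of $v_n$ thus converges locally uniformly to a function $v$ with

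$$v=k*v,\qquad v(0)=0,\qquad|v(t)|\le C(1+t^2).$$

The Fourier transform $\hat k$ is smooth and less than one away from the origin. As in [10], the tempered distribution $\hat v$ is therefore supported at the origin, and $v$ is a polynomial. Its degree is at most two, and the quadratic term vanishes because $k$ has positive variance. So $v(t)=\beta t$.

Finally, the same expansion applied to $\int e^{-V_n}=\sqrt{2\pi}$ gives $\beta\int t^2e^{-t^2/2}dt=0$. Hence $v=0$, which contradicts (17). ∎

### 5.2. General posteriors

We may assume $\Omega\le1$. Let $V^*$ be the Legendre transform of $V$, and $U=V^{**}$ its convex envelope. By Lemma 1, every $x$ is the median $b(y)$ for some $y$, and then $xy-V^*(y)\ge V(x)-\Omega$. Hence

$$V-\Omega\le U\le V.$$

The posteriors defined by $U$ and $V$ thus differ by at most $\Omega$ in total variation. By Section 5.1, it suffices to show that $\Delta\le C\sqrt\Omega$ for $U$.

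Take a pair of $U$. Subtract its supporting line from both $U$ and $V$, and change the variable affinely, so that $U\ge U(0)=0$ and $\int e^{-U}=1$. After a reflection, we may write $\int_{-\infty}^0e^{-U}=\frac12-\delta$ with $\delta\ge0$. There is nothing to prove if $\delta\le4\Omega$, so assume $\delta>4\Omega$.

By (5), we have $r_\pm\le e$. Tilting $e^{-U}$ by $e^{-\eta t}$, for small $\eta>0$, therefore changes the law by at most $C\eta$ in total variation. Choose $\eta=\delta/C_1$, with $C_1$ an absolute constant so large that this change is at most $\delta/4$.

Since $e^{-U}\le1$, the posterior proportional to $e^{-\eta t-V(t)}$ gives $(-\infty,\delta/4]$ a mass of at most $\frac12-\delta+\frac{3\delta}4$. Its median $b$ thus exceeds $\delta/4$. As $V^*=U^*\ge0$ and $V\ge0$,

$$\Omega\ge V^*(-\eta)+\eta b+V(b)\ge\frac{\delta^2}{4C_1}.$$

This completes the proof of Theorem 3. ∎

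## 6. EXAMPLES

### 6.1. The BKF prior

The BKF density is proportional to $|x|^{p-1/2}K_{p-1/2}(\sqrt{2/c}\,|x|)$. It is non-Gaussian and continuous with values in $(0,\infty]$. By Theorem 1, there is no choice of $p,c,\sigma>0$ for which its MAP estimator is a Bayes rule under that prior and a regular loss. The same conclusion holds for all non-Gaussian generalized Gaussian and symmetric $\alpha$-stable priors.

For a rule that vanishes on an interval, such as the closed-form denoiser of [4], Lemma 1 already gives the conclusion. Theorem 1 shows that smoothing away the threshold does not restore the identification.

### 6.2. Priors with gaps

**Proposition 2** *Let $\sigma>0$, $0<w<1/2$ and $S=\bigcup_{j\in\mathbb Z}[j-w,j+w]$. There is an even prior density, positive and continuous on $S$ and zero elsewhere, for which every posterior has a mode and every posterior mode is a posterior median.*

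*Proof.* Fix $A>\sigma^{-2}$. Consider the even, 1-periodic functions $a\ge0$ that are continuous on $S$, vanish off $S$, and satisfy $\int_{-w}^wa=A$. Define $V$ by $V''=a$ and $V(0)=V'(0)=0$, and put

$$D(x,m)=V(x)-V(m)-V'(m)(x-m),\qquad Q_a(m)=\int_S|x-m|\,e^{-D(x,m)}dx.$$

Periodicity gives $|D(x,m)-A(x-m)^2/2|\le A|x-m|$. So $Q_a$ is even, periodic, and bounded between positive constants depending only on $A$ and $w$.

Let $\mathcal Ta=\theta_a/Q_a$ on $S$, with the constant $\theta_a$ chosen so that $\int_{-w}^w\mathcal Ta=A$. Then $\mathcal Ta\le R$, for some $R$ depending only on $A$ and $w$. The functions $a$ above that satisfy $a\le R$ form a nonempty closed convex subset of $C[-w,w]$. The map $\mathcal T$ sends this set continuously into itself, with uniformly Lipschitz image. By Schauder's theorem it has a fixed point, for which $aQ_a=\theta$ is constant on $S$.

Since $\partial_mD=a(m)(m-x)$, we have for every $x$

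$$\int_{\mathbb R}a(m)\,|x-m|\,e^{-D(x,m)}dm=2.$$

Integrate over $x\in[-w,w]$ and use $D(x+1,m+1)=D(x,m)$. This gives $\int_{-w}^waQ_a=4w$, so $\theta=2$.

Now let $B(m)=\int_S\operatorname{sgn}(x-m)e^{-D(x,m)}dx$. On $(-w,w)$ we have $B'=-2+aQ_a=0$, and $B(0)=0$ by symmetry. By continuity and periodicity, $B=0$ on $S$.

Take $f\propto\mathbf 1_S\,e^{x^2/(2\sigma^2)-V}$, which is integrable because $A>\sigma^{-2}$. Since $V$ is convex and $V'$ maps $S$ onto $\mathbb R$, the posterior modes are exactly the points $m\in S$ with $V'(m)=y$. The equation $B(m)=0$ says that each of them is a median. ∎

### 6.3. Sharpness of Theorem 3

In the last example, replace $\mathbf 1_S$ by a positive continuous periodic function that equals one on $S$, is smaller elsewhere, and has integral at most $\eta$ over each gap. The modes are unchanged, and the posteriors move by $O(\eta)$ in total variation. As $\eta\to0$, we get $\Delta\to0$ while $\Gamma$ stays bounded below. Log-concavity thus cannot be dropped from the first statement.

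For the second statement, take $\sigma=2$ and $V(x)=x^2/2+\varepsilon\cos x$, up to an additive constant. The mode and the median both equal $y+O(\varepsilon)$, so $\Omega=O(\varepsilon^2)$. With $\varphi$ the standard normal density, the posterior at $y=0$ is

$$\varphi(x)\bigl(1-\varepsilon(\cos x-e^{-1/2})\bigr)+O(\varepsilon^2)\quad\text{in }L^1.$$

A Gaussian density within $O(\varepsilon)$ of $\varphi$ has the form $\varphi\,(1+\varepsilon H)+O(\varepsilon^2)$, with $H$ a polynomial of degree at most two. The cosine is not such a polynomial, so this posterior is at distance at least $\varepsilon/C$ from every Gaussian. The exponent $1/2$ therefore cannot be raised.

## 7. CONCLUSION

Under Gaussian noise, and among positive continuous densities on an interval, the MAP estimator is a Bayes rule for a regular loss only when the prior is Gaussian. For positive continuous densities on the line, the $L_1$ version is stable: a median that is always nearly a mode forces every posterior to be nearly Gaussian. Exact non-Gaussian examples exist once the support has gaps.

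Two questions remain open. The constant in Theorem 3 comes from a compactness argument and is not explicit. We also do not know whether Theorem 2 still holds when the $L_1$ loss is imposed in only one fixed wavelet basis.
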